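\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\allowdisplaybreaks

\title{Provable Prompt-Length Barriers for In-Context\\ Nonlinear Regression with Softmax Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In-context learning (ICL) lets a transformer evaluate an unseen function from examples in its prompt. If the inputs come from $K$ separated features of comparable frequency, a prompt of length $O(K\log K)$ almost always contains the answer. Li, Duan and Liang state that one softmax head learns to retrieve it for Lipschitz tasks from $N\gtrsim K^3$ examples, without orthonormal features. We show that this guarantee fails, and that neither more heads nor a larger power of $K$ restores it. Our lower bounds allow any number of heads, arbitrary query--key matrices, and signed output weights of total size $e^{\sqrt N}$. For every $\alpha$, we construct features with pairwise distances $\Theta(\Delta)$ on which some query has constant error for all $K^3\le N\le K^\alpha$. For $K$ equally spaced features on a line we prove matching bounds. The worst-case prompt length is $\exp(\Theta(\sqrt K))$, and from $N=K^4$ up to this threshold the optimal loss decays at the rate $(\log N)^{-4}$. The hard frequencies can be within one percent of uniform, although exactly uniform frequencies need only polynomial prompts. The cause is the softmax denominator, which forces the layer to solve a deconvolution problem even when the labels are noiseless.
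\end{abstract}

\section{Introduction}

Transformers \cite{vaswani} can solve a new task from examples placed in their input, an ability called \emph{in-context learning} (ICL) \cite{brown}. In the regression formulation of \cite{garg}, the model reads $N$ pairs $(x_i,f(x_i))$ and predicts $f(x_{\rm query})$.

One well-understood mechanism is retrieval. For $K$ orthonormal features, Huang, Cheng and Liang \cite{huang} proved that a softmax head learns to attend to the examples whose input equals the query. Li, Duan and Liang \cite{ldl} proposed an extension to non-degenerate $L$-Lipschitz tasks and to any features with pairwise distances $\Theta(\Delta)$. Their theorems assert near-zero loss whenever the frequencies are $\Theta(1/K)$ and $N\gtrsim K^3$.

A single head faces an elementary obstacle in this generality: softmax cannot concentrate on a point inside the convex hull of the other keys \cite{demeter}. Multi-head attention, which \cite{ldl} leaves for future work, appears to remove it. Distinct exponentials are linearly independent, so a signed sum of heads can produce any attention pattern when the prompt contains each feature in its exact population proportion. In a random prompt, however, every head divides by its own random denominator. This raises two questions: (1) Can more heads deliver the guarantee of \cite{ldl} at length $K^3$, or at any fixed power of $K$? (2) If they cannot, what are the true prompt length and the true rate? Our contributions are as follows.

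\begin{itemize}
\item \emph{No Fixed Polynomial Suffices.} For every $\alpha$ we give an instance satisfying the data assumptions of \cite{ldl} on which, for $K^3\le N\le K^\alpha$, one query has loss $\Omega(L^2\Delta^2)$ however many heads are used. A power of $K$ that depends on the ratio of the largest to the smallest feature distance is always sufficient.

\item \emph{A Tight Exponential Threshold.} For $K$ equally spaced features on a line with nearly uniform frequencies, the worst-case prompt length is $\exp(\Theta(\sqrt K))$. For exactly uniform frequencies it is polynomial.

\item \emph{A Tight Logarithmic Rate.} On a line of length $D$, the optimal worst-case loss is $\Theta(L^2D^2/\log^4N)$ for $K^4\le N\le e^{c\sqrt K}$. Without the softmax denominator the same architecture attains a polynomial rate.

\item \emph{Analysis Techniques.} We derive an identity that every head satisfies up to an exponentially small error. It therefore survives sums of heads with very large weights, which a Taylor expansion of the denominator does not. It reduces the lower bounds to constructing gaps in the Fourier transform of the feature distribution.
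\end{itemize}

\section{Related Works}

\textbf{In-context nonparametric regression.} Collins et al.\ \cite{collins} showed that a softmax head acts as a kernel smoother for Lipschitz tasks on a sphere, where inner products determine distances. Minimax or nearly minimax polynomial rates are known for architectures with learned feature maps or several layers \cite{kim,ching,anato}. Our results show that one layer acting on raw features can be exponentially less efficient, whatever its width.

\textbf{Limitations of one attention layer.} Demeter, Kimmel and Downey \cite{demeter} studied the convex-hull obstruction for one softmax. Raikova \cite{raikova} characterized convex mixtures of scalar heads on a fixed input. Other lower bounds concern the number, rank or precision of heads \cite{sanford,amsel,rajaraman}. Here the mixture is signed, the number and rank of heads are unrestricted, and the resource is the number of examples. We know of no earlier superpolynomial lower bound on prompt length in this setting.

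\textbf{Mathematical background.} Logarithmic rates are classical in deconvolution with very smooth noise \cite{fan}. Our data have no measurement noise, and the deconvolution comes from the architecture. The scale $\sqrt K$ is that of extremal problems for polynomials with bounded coefficients, studied by Borwein, Erd\'elyi and K\'os \cite{be,bek}. Our tangent-disc estimate is in the spirit of their work. Complex analysis has been combined with convex duality in trace reconstruction and population recovery \cite{dos,np,psw}. We also adapt outlier removal \cite{bfkv} and a Gaussian tail estimate on lattices \cite{banaszczyk}.

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm, $e_k$ for coordinate vectors, and $\ii=\sqrt{-1}$. Functions on the feature set are identified with vectors in $\R^K$. The positive constants $c,C$ may change between occurrences and depend at most on the balance parameter $\gamma$ below. Throughout, $K$ exceeds a sufficiently large constant of this kind and $N\ge K^3$. Constants are not optimized.

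\section{System Model}

\subsection{In-Context Learning Problem Setup}

We use the data model of \cite{ldl}. The set $\V\subset\R^d$ consists of $K$ features $v_k$ with pairwise distances in $[\Delta,D]$. We call $\kappa=D/\Delta$ the \emph{aspect ratio}, so the assumption of \cite{ldl} is $\kappa=O(1)$. All our features have last coordinate $1$, which supplies the model with bias terms.

The inputs $x_1,\dots,x_N,x_{\rm query}$ are independent and equal $v_k$ with probability $p_k$. We call $p$ \emph{$\gamma$-balanced} if $|Kp_k-1|\le\gamma$ for all $k$, and \emph{balanced} if this holds with $\gamma=1/2$. The labels are $y_i=f(x_i)$. The task $f$ is drawn independently from a distribution $\mathcal D_f$ on
\[
\mathcal F=\Big\{f:\ f\text{ is $L$-Lipschitz, and }\forall k\ \exists k'\ne k:\ |f(v_k)-f(v_{k'})|\ge\tfrac{L}{32}\|v_k-v_{k'}\|\Big\}.
\]
It is enough to specify $f$ on $\V$, since it extends to $\R^d$ with the same Lipschitz constant.

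\subsection{One-Layer Transformer}

Let $X=(x_1,\dots,x_N)$ and $\mathbf y=(y_1,\dots,y_N)$. A \emph{layer} is a linear combination of heads of the form used in \cite{huang,ldl}:
\[
\hat y=\sum_{h=1}^H a_h\,\mathbf y\cdot\mathrm{softmax}(X^\top Q_hx_{\rm query}),\qquad a_h\in\R,\quad Q_h\in\R^{d\times d}.
\]
It is \emph{admissible} if $\sum_h|a_h|\le e^{\sqrt N}$. There is no restriction on $H$ or $Q_h$, and the parameters may depend on $\V,p,\mathcal D_f$ and $N$. The model of \cite{ldl} is the case $H=1$, $a_1=1$. The losses are
\[
\Loss_k=\tfrac12\E\big[(\hat y-f(v_k))^2\mid x_{\rm query}=v_k\big],\qquad \Loss=\sum_kp_k\Loss_k .
\]
Let $n_l$ count the occurrences of $v_l$ in the prompt. For the query $v_k$ put $\theta_h=Q_hv_k$. Then $\hat y=\ip{w(n)}{f}$, where the \emph{net attention} is
\begin{equation}\label{eq:w}
w_l(n)=\sum_ha_h\frac{n_le^{\ip{\theta_h}{v_l}}}{S_n(\theta_h)},\qquad S_n(\theta)=\sum_jn_je^{\ip{\theta}{v_j}} .
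\end{equation}
Our lower bounds use only \eqref{eq:w}. They remain valid if $(a_h,\theta_h)$ are arbitrary functions of the query, and they do not depend on the training algorithm.

\section{Main Results on Prompt Length}

Copying the label of a nearest example gives $\Loss_k\le L^2D^2e^{-N/(2K)}$ for balanced $p$. Every instance below is therefore statistically easy. We begin with the geometry assumed in \cite{ldl}.

\begin{theorem}[Bounded aspect ratio]\label{thm:ratio}
\leavevmode
\begin{enumerate}
\item[(i)] For every $\alpha\ge3$ there is a sequence of instances $(\V,p,\mathcal D_f)$ with $K\to\infty$, $\kappa\le C\alpha^8$ and $\max_l|Kp_l-1|\to0$ having the following property. For one feature $v_k$ and all $K^3\le N\le K^\alpha$, every admissible layer has $\Loss_k\ge cL^2\Delta^2$.
\item[(ii)] For every $\V$ and balanced $p$, some admissible layer has $\Loss_k\le CL^2D^2K^4N^{-1/(6\kappa^2)}$ for all $k$ and all $L$-Lipschitz tasks.
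\end{enumerate}
\end{theorem}

Appendix~\ref{app:ratio} contains the proof. For large fixed $\kappa$, the exponent of $K$ needed to serve every query lies between $c\kappa^{1/8}$ and $C\kappa^2$.

Part (i) gives $\Loss\ge cL^2\Delta^2/K$. For constant $L$ and $\Delta$, Theorem~1 of \cite{ldl} with $\epsilon=\Theta(1/K)$ asserts $\Loss=O(K^{-2})$, so it does not hold as stated. The gradient computation in Lemma~2 of that paper uses $v_j^\top v_l=\mathbf 1\{j=l\}$, which does not follow from its assumptions.

We next turn to the simplest separated set, for which we obtain matching bounds. The \emph{line} consists of $v_l=(l\Delta,1)$ for $0\le l<K$, and we take $D=K\Delta$.

\begin{theorem}[Lower bound on the line]\label{thm:lower}
Fix $\gamma\in(0,1/2]$. For $K^3\le N\le e^{c\sqrt K}$ there are a $\gamma$-balanced $p$ and a distribution $\mathcal D_f$ on $\mathcal F$ such that every admissible layer has
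\[
\Loss\ge cL^2\Delta^2\min\Big\{\frac{K^2}{\log^4N},\ \frac N{K^2}\Big\}.
\]
Moreover, a single such pair $(p,\mathcal D_f)$ gives $\Loss\ge cL^2\Delta^2$ for all $N$ in this range.
\end{theorem}

\begin{theorem}[Upper bound on the line]\label{thm:upper}
For every balanced $p$, some admissible layer satisfies
\[
\Loss_k\le\frac{CL^2D^2}{\log^4N}
\]
for all $k$ and all $L$-Lipschitz tasks. The bound improves to $CL^2D^2N^{-c}$ if $N\ge e^{C\sqrt K}$, and also if $p$ is uniform and $N\ge K^C$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:line}. Together they give
\[
\sup_{\gamma\text{-balanced }p}\ \sup_{\mathcal D_f}\ \inf_{\text{admissible layers}}\Loss=\Theta\Big(\frac{L^2D^2}{\log^4N}\Big)\qquad\text{for }K^4\le N\le e^{c\sqrt K}.
\]
They also locate a \textbf{phase transition} at $\log N=\Theta(\sqrt K)$. Below it the layer cannot, in the worst case, reach the resolution of the feature spacing. Above it the loss is polynomially small in $N$. The location does not depend on $L$.

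The denominator in \eqref{eq:w} is responsible for this behavior. Suppose it is replaced by the constant $N$. On the line, the scores $sl+tk$ between key $v_l$ and query $v_k$ are available for all real $s,t$, and their exponentials span all functions of $(l,k)$. Hence $K^2$ such heads can output $n_kf(v_k)/(Np_k)$, which has mean squared error at most $2Kf(v_k)^2/N$.

\section{Analysis of the Softmax Denominator}

By rescaling we take $L=\Delta=1$ from now on.

\subsection{Hidden Functions}

For $g:\V\to[-1,1]$ define the exponential sums
\[
Z(\theta)=\sum_lp_le^{\ip\theta{v_l}},\qquad Z^{(2)}(\theta)=Z(2\theta),\qquad Z_g(\theta)=\sum_lp_lg_le^{\ip\theta{v_l}} .
\]
For an exponential sum $A$, let $\|A\|_1$ be the sum of the absolute values of its coefficients after equal exponents have been collected.

\begin{definition}
The function $g$ is \emph{hidden at length $N$} if $\|Z_gZ\|_1+\|Z_gZ^{(2)}\|_1\le N^{-7}$.
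\end{definition}

Here is the intuition. At the expected counts, the prediction for $g$ is $\sum_ha_h(Z_gZ/Z^2)(\theta_h)$. If $Z_gZ$ has tiny coefficients and this prediction is not tiny, then some sum $\sum_ha_he^{\ip{\theta_h}{v_l+v_j}}/Z(\theta_h)^2$ is huge. These sums govern the derivatives of the net attention with respect to the counts. The layer must therefore either miss $g$ or amplify the sampling noise. The next proposition makes this rigorous, with $Z^{(2)}$ accounting for the variance of the counts.

\begin{proposition}[Hidden functions force error]\label{prop:hidden}
Let $p$ be balanced and $g$ hidden at length $N$. Let $1\le q\le\sqrt N/K$ be such that $qg$ is $4$-Lipschitz. Let $u$ be a unit vector such that every $v\in\V$ has some $v'\in\V\setminus\{v\}$ with $|\ip u{v-v'}|\ge\|v-v'\|/8$. With independent uniform signs $\sigma,\sigma',\sigma_l$, define
\begin{equation}\label{eq:task}
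f(v_l)=\tfrac12\sigma\ip u{v_l}+\tfrac1{200}(\sigma'qg_l+\sigma_l).
\end{equation}
Then $f\in\mathcal F$, and every admissible layer has $\Loss_k\ge cq^2$ whenever $|g_k|\ge1/3$.
\end{proposition}

The proof is in Appendix~\ref{app:hidden}.

\subsection{Spectral Gaps under Nearly Uniform Frequencies}

Each coefficient of an exponential sum is bounded by the supremum of the sum over imaginary arguments. The two products in the definition have at most $K^2$ terms each. Hence
\begin{equation}\label{eq:sup}
\|Z_gZ\|_1+\|Z_gZ^{(2)}\|_1\le2K^2\sup_{\omega\text{ real}}|Z_g(\ii\omega)|\max\{|Z(\ii\omega)|,|Z(2\ii\omega)|\}.
\end{equation}
Each of the three moduli is at most $1$. So $g$ is hidden if $Z_g$ is concentrated on a frequency band where both $Z$ and $Z^{(2)}$ are very small. We create such bands by slightly perturbing the uniform distribution.

\begin{proposition}[A gap in high dimension]\label{prop:lattice}
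For every $\alpha\ge3$ there is a sequence $(\V,p,g)$ with $K\to\infty$, $\kappa\le C\alpha^8$ and $\max_l|Kp_l-1|\to0$, such that $g$ is hidden at length $K^\alpha$ and $\max_kg_k\ge1/3$. A vector $u$ as in Proposition~\ref{prop:hidden} exists.
\end{proposition}

\begin{proposition}[A gap on the line]\label{prop:line}
Fix $\gamma\in(0,1/2]$. If $q$ is a positive integer and $K\ge Cq\log^2N$, there are a $\gamma$-balanced $p$ on the line and a function $g$ hidden at length $N$ such that $qg$ is $4$-Lipschitz and $|g_k|\ge1/3$ for at least $cK$ indices.
\end{proposition}

On the line, $g$ is a windowed cosine of period $3q$. A Lipschitz wave with this period can have amplitude of order $q\asymp K/\log^2N$. Squaring the amplitude gives the exponent $4$ in Theorem~\ref{thm:lower}.

\subsection{Recovery of the Lower Frequencies}

Conversely, all sufficiently longer periods can be recovered, for every balanced $p$.

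\begin{proposition}[Band-limited kernels]\label{prop:band}
Let $p$ be balanced on the line and $2\le\Omega\le4\pi K$. Assume that $\Omega\le c\log^2N$, or that $p$ is uniform and $N\ge K^C$. Let $\psi(x)=\int e^{-\ii\xi x}\mu(d\xi)$ be real-valued, where $\mu$ is a complex measure on $[-\Omega,\Omega]$ of total variation at most $1$. Then there are $J\le C\Omega^{32}\log N$ pairs $(a_h,\theta_h)$ with $\sum_h|a_h|\le e^{CJ}$ whose net attention satisfies
\[
\sum_l|w_l(n)-p_l\psi(l/K)|\le N^{-1/10^4}\qquad\text{whenever }\|n/N-p\|_1\le N^{-1/5}.
\]
\end{proposition}

The difficulty is that heads have real parameters, while Fourier coefficients correspond to imaginary ones. Between the two, the output of a head has poles that move with the prompt. The proof in Appendix~\ref{app:line} continues analytically past these poles, uniformly over typical prompts.

\section{Conclusions and Limitations}

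Feature separation and balanced frequencies do not guarantee retrieval from a fixed polynomial number of examples, even with arbitrarily many heads. On a line, the softmax denominator leads to a worst-case prompt length of $\exp(\Theta(\sqrt K))$ and a rate of $\Theta(\log^{-4}N)$.

The results concern one layer with label-independent scores and a linear readout. A preceding feed-forward map can remove the barrier: with an extra coordinate $\|x\|^2$, one head can score keys by their distance to the query. The upper bounds are existence results and do not analyze training. The line has unbounded aspect ratio. For bounded aspect ratio, our constant lower bound concerns one query, and the exponents $\kappa^{1/8}$ and $\kappa^2$ do not match. Continuous input distributions and completely unbounded output weights are not covered.

\appendix
\begin{center}\Large\textsc{Appendix}\end{center}

Appendix~\ref{app:hidden} proves the general lower bound. Appendix~\ref{app:ratio} treats bounded aspect ratio and Appendix~\ref{app:line} treats the line. In Fourier computations we omit the constant last coordinate, which contributes only a factor of modulus one.

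\section{Proof of Proposition \ref{prop:hidden}}\label{app:hidden}

Put $\lambda_l=Np_l$ and $\lambda=N/(2K)$. Then $\lambda_l\ge\lambda\ge\frac12\max\{K^2,N^{2/3}\}$. Write $\delta=n-Np$ and $|\delta|_*^2=\sum_l\delta_l^2/\lambda_l$. For a small absolute constant $c_0\le1/16$, define
\[
\mathcal B=\Big\{n\in\mathbb Z^K:\ \sum_ln_l=N,\ |\delta|_*^2\le c_0\lambda\Big\},\qquad\Gamma(n)=\exp\Big(-\sum_l\frac{\delta_l^2}{2\lambda_l}\Big).
\]
On $\mathcal B$ we have $|\delta_l|\le\lambda_l/4$. Let $\nu$ be the probability measure on $\mathcal B$ proportional to $\Gamma$. The symbols $\mathbb P$ and $\E$ without a subscript refer to the multinomial law of $n$.

\begin{lemma}\label{lem:density}
If $c_0$ is small enough, then $\E[(d\nu/d\mathbb P)^4]\le C$.
\end{lemma}

\begin{proof}
Let $z_l=\min\{|\delta_l|/\sqrt{\lambda_l},\sqrt{c_0\lambda}\}$. On $\mathcal B$, Stirling's formula gives
\[
\log\frac{\lambda_l^{n_l}}{n_l!}=\lambda_l-\frac12\log(2\pi\lambda_l)-\frac{\delta_l^2}{2\lambda_l}+O\Big(\frac{|\delta_l|^3}{\lambda_l^2}+\frac{|\delta_l|+1}{\lambda_l}\Big).
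\]
Thus $d\nu/d\mathbb P=e^\varrho\mathbf 1_{\mathcal B}/\E[e^\varrho\mathbf 1_{\mathcal B}]$, where $|\varrho|\le W:=C_1\lambda^{-1/2}\sum_l(1+z_l^3)$ and $C_1$ does not depend on $c_0$.

Multinomial counts are negatively associated \cite{jdp}. In particular, $\E\prod_lh_l(n_l)\le\prod_l\E h_l(n_l)$ for nonnegative functions $h_l$ that are all nondecreasing or all nonincreasing. Splitting $z_l^3$ according to the sign of $\delta_l$ and applying Cauchy--Schwarz gives
\[
\E e^{4W}\le e^{4C_1K/\sqrt\lambda}\prod_l\E\exp(8C_1\lambda^{-1/2}z_l^3).
\]
Choose $c_0$ with $8C_1\sqrt{c_0}\le1/8$. Chernoff's bound gives $\mathbb P(z_l\ge t)\le2e^{-t^2/3}$, so each factor is at most
\[
1+8C_1\lambda^{-1/2}\E[z_l^3e^{z_l^2/8}]\le1+C\lambda^{-1/2}.
\]
Since $K/\sqrt\lambda\le\sqrt2$, we obtain $\E e^{4W}\le C$. Finally, $\mathbb P(\mathcal B)\ge1-K/(c_0\lambda)\ge1/2$ by Markov's inequality, and $\E[e^\varrho\mathbf 1_{\mathcal B}]\ge\mathbb P(\mathcal B)^2/\E e^W\ge c$.
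\end{proof}

Let $\partial_j=\partial/\partial n_j$, $\partial_p=\sum_jp_j\partial_j$ and $\sD_j=\partial_j-\partial_p$. We write $\approx$ for equality up to an additive error $e^{-c\lambda}$.

\begin{lemma}[Integration by parts]\label{lem:ibp}
Let $F$ be holomorphic and bounded by $e^{2\sqrt N}$ on $\mathcal T=\{n\in\mathbb C^K:\Re n_l>\lambda/2,\ |n_l|<2N\text{ for all }l\}$. Then $\E_\nu[\delta_jF]\approx\lambda_j\E_\nu[\sD_jF]$.
\end{lemma}

\begin{proof}
Fix $i\ne j$ and put $b=e_j-e_i$. Partition $\mathcal B$ into maximal segments $\{n+sb:s=0,\dots,m\}$. For one segment let $\psi(z)=(\Gamma F)(n+zb)$. The residue theorem gives
\[
\sum_{s=0}^m\psi'(s)=\frac1{2\pi\ii}\oint\psi(z)\frac{\pi^2}{\sin^2\pi z}\,dz,
\]
where the contour bounds the rectangle $-\frac12\le\Re z\le m+\frac12$, $|\operatorname{Im}z|\le\lambda$. The image of this rectangle lies in $\mathcal T$. For $z=x+\ii y$ in the rectangle,
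\[
|\Gamma(n+zb)|\le\Gamma(n+xb)e^{y^2/\lambda}\le\Gamma(n+xb)e^{|y|}.
\]
The horizontal sides therefore contribute at most $CNe^{2\sqrt N-(2\pi-1)\lambda}$. On the vertical sides $|\sin\pi z|=\cosh\pi y$, and maximality of the segment gives $|n+xb-Np|_*\ge\sqrt{c_0\lambda}-1$. These sides contribute at most $Ce^{2\sqrt N-c_0\lambda/4}$.

There are at most $(N+1)^K$ segments, and $K\log(N+1)+\sqrt N=o(\lambda)$. Also $\sum_{\mathcal B}\Gamma\ge1/2$, since some $n\in\mathcal B$ has $|\delta_l|\le1$ for all $l$. Summing over the segments gives
\[
\E_\nu[(\partial_j-\partial_i)F]\approx\E_\nu[(\delta_j/\lambda_j-\delta_i/\lambda_i)F].
\]
This is trivial for $i=j$. Average over $i$ with weights $p_i$, use $\sum_ip_i\delta_i/\lambda_i=0$, and multiply by $\lambda_j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hidden}]
The second term of \eqref{eq:task} is $\frac6{200}$-Lipschitz. Hence $f$ is $1$-Lipschitz, and it is non-degenerate because $\frac1{16}-\frac6{200}\ge\frac1{32}$. Fix the query $v_k$ and put
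\[
\rho_1^2=\E\ip{w-e_k}g^2,\qquad\rho_2^2=\E\|w-e_k\|^2 .
\]
The prediction error is $\ip{w-e_k}f$. Since the signs are independent,
\begin{equation}\label{eq:risk}
\Loss_k\ge c(q^2\rho_1^2+\rho_2^2).
\end{equation}

For an exponential sum $A$ define $\Phi_r[A](n)=\sum_ha_hA(\theta_h)/S_n(\theta_h)^r$, which is homogeneous of degree $-r$ in $n$. Let $\varphi_l=\Phi_1[e^{\ip\cdot{v_l}}]$. Then $w_l=n_l\varphi_l$, and
\begin{equation}\label{eq:deriv}
\partial_j\varphi_l=-\Phi_2[e^{\ip\cdot{v_l+v_j}}],\qquad\partial_i\partial_j\varphi_l=2\Phi_3[e^{\ip\cdot{v_l+v_j+v_i}}].
\end{equation}
On $\mathcal T$ we have $|S_n(\theta)|\ge\Re S_n(\theta)\ge\frac\lambda2\max_le^{\ip\theta{v_l}}$ for all real $\theta$. So $\varphi_l$ and the functions in \eqref{eq:deriv} are holomorphic and bounded by $e^{\sqrt N}$ there. Lemma~\ref{lem:ibp} therefore applies to all their polynomial multiples used below.

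\emph{Step 1: the loss controls the mean derivatives.} Let $F$ be homogeneous of degree $-r$. Since $\sum_i\delta_i=0$ on $\mathcal B$, Euler's identity there reads
\begin{equation}\label{eq:euler}
-rF=N\partial_pF+\sum_i\delta_i\sD_iF .
\end{equation}
For a polynomial $P$ in $\delta$, put $\sD_i^*P=\delta_iP/\lambda_i-\sD_iP$. Lemma~\ref{lem:ibp} applied to $PF$ gives $\E_\nu[P\sD_iF]\approx\E_\nu[(\sD_i^*P)F]$. Using $\partial_j=\sD_j+\partial_p$ and \eqref{eq:euler}, we get
\[
\E_\nu[P\,\partial_jF]\approx\E_\nu[\widetilde PF],\qquad\widetilde P=\sD_j^*P-\frac1N\Big(rP+\sum_i\sD_i^*(\delta_iP)\Big).
\]
Apply this once or twice, starting from $P=1$. Each of $\E_\nu\partial_j\varphi_l$ and $\E_\nu\partial_i\partial_j\varphi_l$ is then $\approx\E_\nu[P\varphi_l]$ for a polynomial $P$ of degree at most $4$ whose coefficients have absolute sum at most $C$. On $\mathcal B$ we have $|P|\le CN^4$ and $|\varphi_l|\le|w_l|$. Lemma~\ref{lem:density} yields
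\begin{equation}\label{eq:meanderiv}
|\E_\nu\partial_j\varphi_l|+|\E_\nu\partial_i\partial_j\varphi_l|\le CN^4(1+\rho_2).
\end{equation}

\emph{Step 2: the mean response to $g$ is small.} Let $G=\sum_l\lambda_lg_l\varphi_l=N\Phi_1[Z_g]$. Apply \eqref{eq:euler} to $G$ and Lemma~\ref{lem:ibp} to $\sD_iG$. Since $\sum_ip_i\sD_i^2=\sum_ip_i\partial_i^2-\partial_p^2$,
\begin{align*}
\E_\nu G&\approx-N\,\E_\nu\Big[\partial_pG+\sum_ip_i\partial_i^2G-\partial_p^2G\Big]\\
&=N^2\,\E_\nu\Big[\Phi_2[Z_gZ]-2\Phi_3[Z_gZ^{(2)}]+2\Phi_3[Z_gZ^2]\Big].
\end{align*}
We have $\|Z_gZ^2\|_1\le\|Z_gZ\|_1$. Expand the three sums, collect equal exponents, and use \eqref{eq:deriv} and \eqref{eq:meanderiv}. Since $g$ is hidden, this gives $|\E_\nu G|\le C(1+\rho_2)/N$.

\emph{Step 3: comparison with the prediction.} On $\mathcal B$,
\[
|\ip wg-G|=\Big|\sum_lg_l\frac{\delta_l}{n_l}w_l\Big|\le\frac C{\sqrt\lambda}\,|\delta|_*\|w\| .
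\]
Also $\E|\delta|_*^4\le K\sum_l\E\delta_l^4/\lambda_l^2\le CK^2$. By H\"older's inequality with exponents $4,4,2$ and Lemma~\ref{lem:density}, the $\nu$-mean of the right side is at most $C\sqrt{K/\lambda}\,(1+\rho_2)$. Consequently
\[
|g_k|\le\E_\nu|\ip{w-e_k}g|+|\E_\nu\ip wg|\le C\rho_1+\frac{CK}{\sqrt N}(1+\rho_2).
\]
Now $K/\sqrt N\le K^{-1/2}$ is small and $qK/\sqrt N\le1$. If $|g_k|\ge1/3$, it follows that $q\le C(q\rho_1+\rho_2)$. Inequality \eqref{eq:risk} finishes the proof.
\end{proof}

\section{Proofs for Bounded Aspect Ratio}\label{app:ratio}

\subsection{Proof of Proposition \ref{prop:lattice}}

Fix a large integer $\beta$ and let $d\to\infty$. Put $m=\beta d$ and $R=2(e(\beta+1))^7$. The real polynomials on $\R^d$ of degree at most $m$ form a space of dimension $\cN=\binom{m+d}d\le(e(\beta+1))^d$.

By the Minkowski--Hlawka theorem \cite{hlawka}, some lattice packing of balls in $\R^d$ has density at least $2^{-d}$. So there is a lattice $\Lambda$ with minimum distance $1$ and covolume at most the volume of the unit ball. Let $S$ and $T$ be its sets of points of norm at most $R$ and $3R$, respectively. By averaging, some ball of radius $R/2$ contains at least $(R/2)^d$ lattice points. Translating one of them to the origin, and using a packing bound for $T$, gives
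\[
|S|\ge(R/2)^d\ge\cN^7,\qquad|T|\le(6R+1)^d .
\]

\emph{Step 1: the features.} Put $\varepsilon=e^{-m}$. On the space of restrictions to $T$ of the above polynomials, define for $V\subseteq T$
\[
\|P\|_V^2=\sum_{x\in V}P(x)^2+\varepsilon^2\sum_{x\in T}P(x)^2,\qquad\ell_V(x)=\sup_{P\ne0}\frac{P(x)^2}{\|P\|_V^2}.
\]
Start with $V=T$. While some $x\in V$ has $\ell_V(x)>\cN^{-2}$, delete it. A deletion multiplies the determinant of the quadratic form by $1-\ell_V(x)$. The determinant never falls below $(\varepsilon^2/2)^{\cN}$ times its initial value. Hence there are at most $\cN^3(2m+1)\le2\cN^4$ deletions.

We claim that no $x\in S$ is deleted. Let $V$ be any set in the process, and draw $s_0,\dots,s_{\cN}$ independently and uniformly from $S$. The evaluation functionals at these points are linearly dependent. Solving a dependence for its largest coefficient shows that, for some $j$, all polynomials of degree at most $m$ satisfy $|P(s_j)|\le\sum_{i\ne j}|P(s_i)|$. By symmetry this holds for $j=0$ with probability at least $1/(\cN+1)$. In that case, by translation,
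\[
|P(x)|\le\sum_{i=1}^{\cN}|P(x+s_i-s_0)|\qquad\text{for all such }P.
\]
Each point $x+s_i-s_0$ lies in $T$ and takes any given value with probability at most $1/|S|$. So all these points lie in $V$ except with probability $2\cN^5/|S|\le2\cN^{-2}$. Both events hold with probability at least $1/(2\cN)$. Taking expectations and using Cauchy--Schwarz,
\[
\frac{|P(x)|}{2\cN}\le\cN\Big(\frac1{|S|}\sum_{y\in V}P(y)^2\Big)^{1/2}.
\]
Thus $\ell_V(x)\le4\cN^{-3}<\cN^{-2}$, which proves the claim.

Let $V$ be the final set, $K=|V|$ and $\V=V\times\{1\}$. Then $S\subseteq V$ and $\kappa\le6R$. Taking a multiple of a nonzero point of $S$ gives $x^*\in S$ with $\|x^*\|\ge R/2$. The vector $u=(x^*/\|x^*\|,0)$ has the property required in Proposition~\ref{prop:hidden}, with $v'$ one of $(\pm x^*,1)$.

\emph{Step 2: the frequencies.} Let $\phi(x)$ be the vector of values at $x$ of an orthonormal basis for $\|\cdot\|_V$. Then $\|\phi(x)\|^2=\ell_V(x)\le\cN^{-2}$ on $V$, and $\sum_V\|\phi\|^2\le\cN$.

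Let $\Lambda^*=\{\xi:\ip\xi x\in2\pi\mathbb Z\text{ for all }x\in\Lambda\}$. Draw $\xi$ uniformly modulo $\Lambda^*$ and put $\chi(x)=e^{\ii\ip\xi x}$. For integers $j\ne0$ let $b_j=\sum_V\chi^j\phi$ and $B_j=\sum_V\chi^j\phi\phi^\top$. Orthogonality of characters gives
\[
\E\|b_j\|^2\le\cN,\qquad\E\|B_j\|_F^2=\sum_V\|\phi\|^4\le\cN^{-1}.
\]
Fix $\xi$ with $\|b_j\|\le C\cN^{1/2}$ and $\|B_j\|_F\le C\cN^{-1/2}$ for $1\le|j|\le4$. The system
\[
y_j+\sum_{j'\ne j}B_{j-j'}y_{j'}=-b_j,\qquad j,j'\in\{\pm1,\pm2\},
\]
is a small perturbation of the identity. It has a unique solution, with $\|y_j\|\le C\cN^{1/2}$ and, by uniqueness, $y_{-j}=\bar y_j$. Hence $t(x)=\sum_j\chi(x)^{-j}y_j^\top\phi(x)$ is real, and $|t|\le C\cN^{-1/2}$ on $V$. Let $p$ be proportional to $1+t$, so that $\max_x|Kp_x-1|\to0$.

By construction,
\[
\sum_V(1+t)\chi^j\phi=-\varepsilon^2\sum_T\phi\phi^\top y_j,\qquad\varepsilon^2\sum_T|y_j^\top\phi|^2\le\|y_j\|^2 .
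\]
Cauchy--Schwarz and $K\ge\cN^7$ now give $|\sum_Vp\chi^jP|\le\varepsilon|T|\max_T|P|$ for every complex polynomial of degree at most $m$.

Put $\rho=m/(3e^2R)$. If $\|\omega\|\le\rho$, the Taylor polynomial of degree $m-1$ approximates $e^{\ii\ip\omega x}$ on $T$ within $(m/e^2)^m/m!\le e^{-m}$. Therefore
\begin{equation}\label{eq:gap}
|Z(\ii(j\xi+\omega))|\le3|T|e^{-m}\qquad\text{for }j\in\{\pm1,\pm2\},\ \operatorname{dist}(\omega,\Lambda^*)\le\rho .
\end{equation}

\emph{Step 3: the hidden function.} For any lattice $\Lambda'\subset\R^d$, shift $y$ and $\tau>0$,
\begin{equation}\label{eq:tail}
\sum_{x\in\Lambda'+y,\ \|x\|\ge\tau}e^{-\|x\|^2/2}\le e^{-\tau^2/4}\sum_{x\in\Lambda'+y}e^{-\|x\|^2/4}\le2^{d/2}e^{-\tau^2/4}\sum_{x\in\Lambda'}e^{-\|x\|^2/2}.
\end{equation}
The last inequality follows by applying Poisson summation to both sums and comparing terms, as in \cite{banaszczyk}.

Choose $s,\tau$ with $R/s=s\rho/2=\tau$, so that $\tau^2=m/(6e^2)$. For large $\beta$ we have $\eta:=2^{d/2}e^{-\tau^2/4}\le e^{-m/200}$. Let $G(x)=e^{-\|x\|^2/(2s^2)}$ and $\Sigma=\sum_\Lambda G$. By \eqref{eq:tail}, $\sum_{\Lambda\setminus S}G\le\eta\Sigma$, and so $\Sigma\le2K$. Poisson summation and \eqref{eq:tail} for the lattice $s\Lambda^*$ give $|\sum_\Lambda G(x)e^{\ii\ip\omega x}|\le\eta\Sigma$ whenever $\operatorname{dist}(\omega,\Lambda^*)\ge\rho/2$. For such $\omega$, the same sum restricted to $S$ has modulus at most $4\eta K$. Define
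\[
g(x)=\frac{\mathbf 1_S(x)\,G(x)\cos\ip\xi x}{2Kp_x}.
\]
Then $|g|\le1$ and $g(0)\ge1/3$. We have $|Z_g(\ii\omega)|\le2\eta$ unless $\omega$ is within $\rho/2$ of $\pm\xi+\Lambda^*$. In that case \eqref{eq:gap} bounds both $Z(\ii\omega)$ and $Z(2\ii\omega)$. By \eqref{eq:sup},
\[
\|Z_gZ\|_1+\|Z_gZ^{(2)}\|_1\le6|T|^3e^{-\beta d/200}.
\]
Since $\log K\le\log|T|\le Cd\log\beta$, the right side is at most $K^{-7\alpha}$ for $\beta=\lceil C\alpha\log\alpha\rceil$. With this choice $\kappa\le6R\le C\alpha^8$. \qed

\subsection{Proof of Theorem \ref{thm:ratio}}

A function hidden at length $K^\alpha$ is hidden at every smaller length. Part (i) follows from Propositions~\ref{prop:lattice} and~\ref{prop:hidden} with $q=1$, since $g$ is $2$-Lipschitz.

For the upper bounds we design heads for each query separately and then combine them.

\begin{lemma}\label{lem:assemble}
For each $k$, let $w^k$ be the net attention of a finite list $(a_h,\theta_h)$ with $\sum_h|a_h|\le M$. For every $\eta>0$ there is a layer of total absolute weight at most $2KM+1$ such that, for every query $v_k$, prompt and $1$-Lipschitz $f$,
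\[
|\hat y-f(v_k)|\le|\ip{w^k}{f-f(v_k)\mathbf 1}|+D\,|\ip{w^k}{\mathbf 1}-1|+\eta .
\]
\end{lemma}

\begin{proof}
Choose $b$ such that the numbers $b^\top v_l$ are distinct, and put
\[
Q_k(\theta)=\theta e_d^\top+t\,b\,(b-(b^\top v_k)e_d)^\top .
\]
Since the last coordinate of every feature is $1$, we have $Q_k(\theta)v_j=\theta+t(b^\top v_j-b^\top v_k)b$. For $j=k$ this equals $\theta$. For $j\ne k$ and $t\to\infty$, the head selects an extreme feature of the prompt that does not depend on $\theta$.

For each pair in the $k$th list, use $Q_k(\theta_h)$ with weight $a_h$ and $Q_k(0)$ with weight $-a_h$. Add one head with $Q=0$ and weight $1$. The weights sum to $1$, so constant labels are reproduced exactly. At the query $v_k$, the net attention converges to $w^k+(1-\ip{w^k}{\mathbf 1})n/N$, uniformly over the finitely many count vectors. Take $t$ large.
\end{proof}

For part (ii), fix $k$ and let $m=\lfloor(\log N)/6\rfloor$. With $\Theta\sim N(0,I/\kappa^2)$, put
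\[
\psi(x)=e^{\|x-v_k\|^2/(2\kappa^2)}=\E e^{\ip\Theta{x-v_k}},\qquad F=(2-\psi)^m/p_k .
\]
For $l\ne k$ we have $0\le2-\psi(v_l)\le1-1/(2\kappa^2)$. So the vector $w^*=(p_lF(v_l))_l$ satisfies $\|w^*-e_k\|_1\le2Ke^{-m/(2\kappa^2)}$.

Expanding the power gives $F(x)=\int e^{\ip\theta x}\mu(d\theta)$ for a signed measure $\mu$ with
\[
\int Z\,d|\mu|\le\sum_lp_l(2+\psi(v_l))^m/p_k\le M:=2K4^m\le2KN^{1/4}.
\]
Thus $w^*=\int\pi(\theta)Z(\theta)\mu(d\theta)$, where $\pi_l(\theta)=p_le^{\ip\theta{v_l}}/Z(\theta)$. In finite dimension, the mean of a bounded random vector lies in the convex hull of its range. Hence $w^*=\sum_ha_h\pi(\theta_h)$ for a finite list with $\sum_h|a_h|\le M$.

Replacing $p$ by $n/N$ changes $\pi(\theta)$ by at most $2\max_l|n_l/(Np_l)-1|$ in $\ell_1$. This maximum has second moment at most $\sum_l1/(Np_l)\le2K^2/N$. Therefore
\[
\E\|w^k-e_k\|_1^2\le CK^2N^{-1/(6\kappa^2)}+CK^4N^{-1/2}.
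\]
Lemma~\ref{lem:assemble} gives the claimed bound, and $2KM+1\le e^{\sqrt N}$. \qed

\section{Proofs for the Line}\label{app:line}

\subsection{Proof of Proposition \ref{prop:line}}

\begin{lemma}\label{lem:notch}
There is $C_\gamma\ge1$ such that for every integer $r\ge2$ there are $m\le C_\gamma r^2$ and $t_0,\dots,t_{m-1}\in[-\gamma/4,\gamma/4]$ for which $B(z)=1+(1-z)\sum_{j<m}t_jz^j$ satisfies
\[
|B(e^{\ii\xi})|\le2^{-r}\qquad\text{whenever }|\xi\mp2\pi/3|\le1/(C_\gamma r).
\]
\end{lemma}

\begin{proof}
Let $\zeta=e^{2\pi\ii/3}$ and $\varepsilon=\beta/r$, where $\beta>0$ is small. Define
\[
b(z)=\frac{1-z}{1-(1-\varepsilon)z}=1-\frac{\varepsilon z}{1-(1-\varepsilon)z},\qquad B_0(z)=\frac{b(\zeta z)^rb(\bar\zeta z)^r}{|b(\zeta)|^{2r}} .
\]
Then $B_0(1)=1$, and $T(z)=(B_0(z)-1)/(1-z)=\sum_{j\ge0}t_jz^j$ has real coefficients. On the unit circle, $|1-(1-\varepsilon)z|^2=\varepsilon^2+(1-\varepsilon)|1-z|^2$. Hence
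\[
|b(z)|\le\min\{e^\varepsilon,|1-z|/\varepsilon\},\qquad|b(z)-1|\le2\varepsilon/|1-z| .
\]
It follows that $|b(\zeta)|^{2r}=1+O(\beta)$, and that $|B_0(z)-1|\le C\min\{1,\beta/\operatorname{dist}(z,\{\zeta,\bar\zeta\})\}$ on the circle. On the disc $|z-1|\le1/2$ we have $B_0=1+O(\beta)$, so $T=O(\beta)$ there by the maximum principle. Integrating $|T|$ over the circle gives $|t_j|\le C\beta\log(1/\beta)$ with an absolute constant. Fix $\beta$ so that this is at most $\gamma/4$.

On $|z|\le1+\varepsilon/2$ we have $|1-(1-\varepsilon)z|\ge\varepsilon/2$, so $|b|\le4$ and $|T|\le C16^r$. Cauchy's estimate gives $|t_j|\le C16^r(1+\varepsilon/2)^{-j}$. Thus $\sum_{j\ge m}|t_j|\le4^{-r}$ for some $m\le C_\gamma r^2$, and $|B-B_0|\le2\cdot4^{-r}$ on the circle. At points of the circle within $\varepsilon/4$ of $\zeta$ or $\bar\zeta$ we have $|B_0|\le2\cdot4^{-r}$. There $|B|\le4^{1-r}\le2^{-r}$. Enlarging $C_\gamma$ to at least $4/\beta$ completes the proof.
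\end{proof}

\emph{The frequencies.} Apply the lemma with $r=\lceil12\log N\rceil$, and reset $t_j=0$ for $j\ge m$. By assumption $K/(qr^2)$ exceeds a large constant, so $qm\le K/8$. Let $p$ be proportional to
\[
\tilde p_l=1+t_{\lfloor l/q\rfloor}+t_{\lfloor(K-1-l)/q\rfloor}.
\]
The two perturbations have disjoint supports. So $p$ is $\gamma$-balanced, and it is constant on $[K/4,3K/4]$. Summing geometric series gives
\[
(1-z)\sum_l\tilde p_lz^l=B(z^q)-z^KB(z^{-q}).
\]
Put $\omega=2\pi/(3q)$ and $\rho=1/(C_\gamma rq)$. Suppose $\xi$ is within $\rho$ of $\pm\omega$ or $\pm2\omega$, modulo $2\pi$. Then $q\xi$ is within $1/(C_\gamma r)$ of $\pm2\pi/3$ modulo $2\pi$, and $|1-e^{\ii\xi}|\ge c/q$. For such $\xi$,
\begin{equation}\label{eq:gapline}
|Z(\ii\xi)|\le C2^{-r}.
\end{equation}

\emph{The hidden function.} Let $\ell=\lfloor K/(8r)\rfloor$. Our assumption ensures $\ell\ge q$ and $2\pi/\ell\le\rho/2$. Let $G$ be the convolution of the indicator of $\mathbb Z\cap[K/4,5K/8]$ with $r$ copies of the uniform distribution on $\{0,\dots,\ell-1\}$. It takes values in $[0,1]$, is supported in $[K/4,3K/4]$, equals $1$ on $[3K/8,5K/8]$, and is $1/\ell$-Lipschitz. Moreover,
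\[
\Big|\sum_lG_le^{\ii\xi l}\Big|\le K\Big(\frac\pi{\ell|\xi|}\Big)^r\le K2^{-r}\qquad\text{for }\rho/2\le|\xi|\le\pi .
\]
Set $g_l=G_l\cos(\omega l)$. The Lipschitz constant of $qg$ is at most $1+2\pi/3<4$. The squared cosines at $l$, $l+q$ and $l+2q$ sum to $3/2$, so $|g_l|\ge1/3$ for at least $cK$ indices.

Since $p$ is constant on the support of $g$, we have $|Z_g(\ii\xi)|\le C2^{-r}$ unless $\xi$ is within $\rho/2$ of $\pm\omega$ modulo $2\pi$. In that case \eqref{eq:gapline} applies to both $\xi$ and $2\xi$. The right side of \eqref{eq:sup} is therefore at most $CK^22^{-r}\le N^{-7}$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

With $C$ as in Proposition~\ref{prop:line}, take $q=\lfloor\min\{K/(C\log^2N),\sqrt N/K\}\rfloor$. This is at least $1$ in the stated range. Propositions~\ref{prop:line} and~\ref{prop:hidden}, with $u=(1,0)$, give $\Loss_k\ge cq^2$ for at least $cK$ queries. Hence $\Loss\ge cq^2$.

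For the last assertion, take $q=1$ and construct $(p,g)$ for the largest $N$ in the range. Then $g$ is hidden at all smaller lengths, and \eqref{eq:task} does not otherwise depend on $N$. \qed

\subsection{Proof of Proposition \ref{prop:band}}

Put $x_l=l/K$ and $\varepsilon=N^{-1/10}$. Call $n$ \emph{typical} if $\|n/N-p\|_1\le\varepsilon^2$. For $f\in\{\pm1\}^K$ define
\[
Y(z)=\sum_lp_le^{-zx_l},\qquad Y_f(z)=\sum_lp_lf_le^{-zx_l},\qquad R_{n,f}(z)=\frac{\sum_ln_lf_le^{-zx_l}}{\sum_ln_le^{-zx_l}} .
\]
For real $z$, $R_{n,f}(z)$ is the output of the head $\theta=(-z/K,0)$.

Let $\mathcal K$ be the convex hull of the finitely many pairs $(YR_{n,f},Y_f)$ with $n$ typical. It is symmetric about the origin. Let $\mathcal U=\{z:\Re z>0,\ |Y(z)|>\varepsilon/2\}$. In the right half-plane $|Y|,|Y_f|\le1$, and replacing $p$ by $n/N$ changes each by at most $\varepsilon^2$. So for every $(F,P)\in\mathcal K$, the function $F$ is holomorphic on $\mathcal U$, and
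\begin{equation}\label{eq:FP}
|F-P|\le8\varepsilon\ \text{ and }\ |F|\le2\ \text{ on }\mathcal U,\qquad|P(z)|\le e^{\max\{0,-\Re z\}}\ \text{ on }\mathbb C .
\end{equation}
We show that if $F$ is very small at a few real points, then $P(\ii\xi)$ is small for $|\xi|\le\Omega$. Duality will then produce the heads.

Put $s=10^{-5}\log N$, $s_0=100\Omega$ and $s_j=(7/8)^js_0$. Let $j_*\ge0$ be the first index with $s_{j_*}\le s$. Fix $|\xi|\le\Omega$. For $0\le j\le j_*$ let $\mathbb D_j$ be the disc with center $\ii\xi+s_j$ and radius $s_j/8$. Define the good set $\mathcal G=\{z:\Re z>0,\ |Y(z)|\ge\varepsilon^{1/64}\}\subset\mathcal U$.

\emph{Step 1: a zero-free disc.} Suppose $|z-s_0|\le s_0/2$, so that $\Re z/|z|\ge\sqrt3/2$. Put $\Sigma=(1-e^{-\Re z/K})^{-1}\ge K/\Re z$. For $\Re y>0$ we have $|1-e^{-y}|\le(|y|/\Re y)(1-e^{-\Re y})$, and hence
\[
\Big|\sum_le^{-zx_l}\Big|=\frac{|1-e^{-z}|}{|1-e^{-z/K}|}\ge\frac34\Sigma .
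\]
Balance gives $|\sum_l(Kp_l-1)e^{-zx_l}|\le\Sigma/2$. Therefore
\begin{equation}\label{eq:zerofree}
|Y(z)|\ge\frac1{4\Re z}\ge\frac1{6s_0}>\varepsilon\qquad\text{for }|z-s_0|\le s_0/2 .
\end{equation}

\emph{Step 2: $\mathcal G$ covers at least half the area of each $\mathbb D_j$.} If $p$ is uniform, then $|Y(z)|\ge1/(4K)$ for $\Re z\ge1$, and all the discs lie in $\mathcal G$ once $N\ge K^C$.

Now suppose $\Omega\le c\log^2N$. Consider the disc $|z-\ii\xi-s_0|<s_0$, which is tangent to the imaginary axis. On it, $|z-\ii\xi|^2\le2s_0\Re z$. Since $s_0\le CK$, we also have $|Y(z)|\le\frac32(1/\Re z+1/K)\le C/\Re z$. So for a suitable constant $C_2$ the subharmonic function
\[
W(z)=\log\frac{|Y(z)|\,|z-\ii\xi|^2}{C_2s_0}
\]
is nonpositive on this disc. By \eqref{eq:zerofree} it is at least $-C$ at the center, and so is its mean on every concentric circle. The disc $\mathbb D_j$ lies in a concentric annulus (or disc) of area at most $Cs_0s_j$ inside the tangent disc. Hence the mean of $-W$ on $\mathbb D_j$ is at most $Cs_0/s_j$.

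Since $s_j\ge\min\{s_0,7s/8\}$, the mean of the nonnegative function $\log(1/|Y|)$ on $\mathbb D_j$ is at most $C(1+\Omega/s)+\log(C\Omega)$. For small $c$ this is at most $\frac1{128}\log(1/\varepsilon)$. Markov's inequality proves the claim.

\emph{Step 3: propagation past the poles.} Suppose $m>0$, $j<j_*$, and $|F|\le2e^{-m}$ on $\mathcal G\cap\mathbb D_j$. On the right half-plane define
\[
U=\max\Big\{\log\frac{|F|}2+\frac{m\log|Y|}{\log(1/\varepsilon)},\ -m\Big\}\ \text{ on }\mathcal U,\qquad U=-m\ \text{ where }|Y|<\varepsilon .
\]
The two open sets cover the half-plane, and the definitions agree on their overlap because $|F|\le2$. So $U$ is subharmonic on the whole half-plane. It is nonpositive, and it equals $-m$ on $\mathcal G\cap\mathbb D_j$.

For $z\in\mathbb D_{j+1}$, the disc of radius $s_j/2$ about $z$ lies in the half-plane and contains $\mathbb D_j$. By Step 2, the set $\mathcal G\cap\mathbb D_j$ fills at least $1/32$ of it. Thus $U(z)\le-m/32$. By the definition of $\mathcal G$,
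\[
|F|\le2e^{-m/64}\qquad\text{on }\mathcal G\cap\mathbb D_{j+1}.
\]

\emph{Step 4: from real points to $\ii\xi$.} Let $J=\lceil64^{j_*}\log(1/\varepsilon)\rceil$. Since $(8/7)^{j_*}\le C\Omega$ and $64<(8/7)^{32}$, we have $J\le C\Omega^{32}\log N$. Take the real nodes $z_h=s_0+h\Omega/J$, $1\le h\le J$, which do not depend on $\xi$.

Every node is within $14.5\,\Omega$ of every point of $\mathbb D_0$, and at distance at least $49\,\Omega$ from the circle $|z-s_0|=s_0/2$. By \eqref{eq:zerofree} and Hermite's remainder formula, $F$ differs on $\mathbb D_0$ from its interpolating polynomial at the nodes by at most $3(0.3)^J\le e^{-J}$. The absolute values of the Lagrange basis polynomials sum to at most $(30J)^{J-1}/(J-1)!\le C^J$ on $\mathbb D_0$. So for some $M\le e^{CJ}$, the condition $\max_h|F(z_h)|\le1/M$ implies $|F|\le2e^{-J}$ on $\mathbb D_0$.

Under this condition, $j_*$ applications of Step 3 give $|F|\le2\varepsilon$ on $\mathcal G\cap\mathbb D_{j_*}$. By \eqref{eq:FP}, $|P|\le10\varepsilon$ there. This set fills at least $1/512$ of the disc of radius $2s_{j_*}$ about $\ii\xi$, on which $\log|P|\le2s$. Subharmonicity of $\log|P|$ gives
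\[
\log|P(\ii\xi)|\le2s+\tfrac1{512}\log(10\varepsilon)\le-10^{-4}\log N .
\]

\emph{Step 5: duality.} Put $\eta=N^{-1/10^4}$. Since $\mathcal K$ is closed under multiplication by scalars in $[0,1]$, Step 4 gives
\[
\int P(\ii\xi)\,\mu(d\xi)\le\eta+M\max_h|F(z_h)|\qquad\text{for all }(F,P)\in\mathcal K .
\]
The integral is real because $\psi$ is real, and the values $F(z_h)$ are real. By von Neumann's minimax theorem there is $b\in\R^J$ with $\|b\|_1\le M$ such that
\[
\int P(\ii\xi)\,\mu(d\xi)-\sum_hb_hF(z_h)\le\eta\qquad\text{for all }(F,P)\in\mathcal K .
\]
Take $a_h=b_hY(z_h)$ and $\theta_h=(-z_h/K,0)$, so that $\sum_h|a_h|\le M$. On the generators of $\mathcal K$, the last inequality reads $\sum_l(p_l\psi(x_l)-w_l(n))f_l\le\eta$. Maximizing over $f\in\{\pm1\}^K$ proves the proposition. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Take $\Omega=\min\{c\log^2N,4\pi K\}$, with $c$ as in Proposition~\ref{prop:band}. If $p$ is uniform and $N\ge K^C$, take $\Omega=4\pi K$ instead. For the query $v_k$ let
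\[
\psi(x)=\Big(\frac{\sin(\Omega(x-x_k)/4)}{\Omega(x-x_k)/4}\Big)^4,\qquad m_k=\sum_lp_l\psi(x_l).
\]
The function $\psi$ is a translate of the characteristic function of a probability measure on $[-\Omega,\Omega]$, so Proposition~\ref{prop:band} applies. Counting grid points within $1/\Omega$ of $x_k$ gives $m_k\ge c/\Omega$. Also
\begin{equation}\label{eq:bias}
\sum_lp_l\psi(x_l)|x_l-x_k|\le\frac CK\sum_{j\ge1}\frac jK\min\Big\{1,\Big(\frac K{\Omega j}\Big)^4\Big\}\le\frac C{\Omega^2}.
\end{equation}
If $\Omega=4\pi K$, then $\psi(x_l)=0$ for $l\ne k$, and the left side of \eqref{eq:bias} vanishes.

Divide the weights from Proposition~\ref{prop:band} by $m_k$ and combine the lists by Lemma~\ref{lem:assemble}. In each case $J\le N^{1/4}$, so the layer is admissible. A $1$-Lipschitz task satisfies $|f(v_l)-f(v_k)|\le D|x_l-x_k|$. On typical prompts we obtain
\[
|\hat y-f(v_k)|\le CD\Big(\frac{\mathbf 1\{\Omega<4\pi K\}}\Omega+\Omega N^{-1/10^4}\Big).
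\]
The second term in parentheses is at most $N^{-c}$, provided that in the uniform case the exponent in $N\ge K^C$ is large enough. The first term is at most $C/\log^2N$. It vanishes if $N\ge e^{C\sqrt K}$, and also in the uniform case.

Finally, Hoeffding's inequality and a union bound over subsets of features show that a prompt is atypical with probability at most $2^Ke^{-N^{3/5}/2}$. The error never exceeds $De^{\sqrt N}$, because the output weights sum to $1$. Since $K\le N^{1/3}$, atypical prompts contribute at most $D^2/N$ to the loss. \qed

\end{document}
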